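\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\jt}{\langle t\rangle}

\begin{document}
\title{Optimal control of the Navier-Stokes-$\alpha$ system at small viscosity:\\
a gap in the optimal cost and its threshold}
\author{Claude}
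\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the velocity tracking problem for the Navier-Stokes-$\alpha$ model approximates the one for the Navier-Stokes equations uniformly in the viscosity $\nu$. The domain is smooth and bounded, of dimension two or three, and the controls are unconstrained $L^2$ forces. If the tracking error is measured in $L^2(0,T;D(A))$ and the initial velocity is regular, the optimal costs converge uniformly in $\nu\in(0,1]$. If it is measured in $L^r(0,T;L^s)$, $2\le r,s<\infty$, this can fail by an arbitrary factor. For each $\theta\in(0,1)$ we construct smooth data and a tracking weight, independent of $\alpha$ and $\nu$, with the following behavior for small $\alpha$ and $\nu$. When $\alpha^2/\nu$ is large, the optimal cost of the model is at most $\theta$ times the Navier-Stokes optimum, and every optimal control of the model, applied to the Navier-Stokes equations, costs at least $1/\theta$ times that optimum. When $\alpha^2/\nu$ is small, the ratio of the optimal costs is within $\theta$ of one, and for $r=s=2$ their difference is $O(\alpha^2+\nu^2)$.

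\noindent\textbf{Keywords:} Velocity tracking, Navier-Stokes-$\alpha$ model, vanishing viscosity, Orr mechanism.

\noindent\textbf{AMS Subject Classifications (2020):} 49J20, 49J45, 76D55, 35Q30, 76F65.
\end{abstract}

\section{Introduction}
The Navier-Stokes-$\alpha$ model (NS-$\alpha$) was proposed as a turbulence closure by Chen, Foias, Holm, Olson, Titi and Wynne \cite{chen}. Let $\Omega\subset\mathbb{R}^n$, $n=2,3$, be a bounded domain with smooth boundary $\Gamma$, let $Q=\Omega\times(0,T)$, and write $\Delta_\alpha=I-\alpha^2\Delta$. With $A$ the Stokes operator, the model reads
\begin{equation}\label{nsa}
\left\{
\begin{array}{rcl}
\Delta_\alpha(u_t-\nu\Delta u)+u\cdot\nabla\Delta_\alpha u+(\nabla u)^*\Delta_\alpha u+\nabla p&=&f\ \mbox{ in }Q,\\
\dv u&=&0\ \mbox{ in }Q,\\
u=Au&=&0\ \mbox{ on }\Gamma\times(0,T),\\
u(0)&=&u_0\ \mbox{ in }\Omega.
\end{array}
\right.
\end{equation}
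Here $\alpha$ is the filter width and $((\nabla u)^*v)_j=\sum_iv_i\partial_ju_i$. For $\alpha=0$ we drop the condition on $Au$, and (\ref{nsa}) is the Navier-Stokes system.

For a prescribed force, the limit $\alpha\to0$ has been studied extensively. At fixed viscosity, Foias, Holm and Titi \cite{fht} proved subsequential convergence to a Navier-Stokes solution, and two-dimensional rates are given in \cite{cao}. Smooth flows are approximated even without viscosity, with an error of order $\alpha^2$ in the whole space \cite{linshiz}. For the related second grade fluid with no-slip walls, the two-dimensional Euler limit is known when $\nu=O(\alpha^2)$ \cite{lopes}.

Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{mov} took $f$ in (\ref{nsa}) as a control. Their functionals are $J_A$ and $J_{8,4}$, where
\begin{align}
J_A(u,f)&=\frac{\gamma_u}{2}\int_0^T\|A(u-u_d)\|^2dt+\frac{\gamma_T}{2}\|u(T)-u_T\|^2+\frac{\gamma_f}{2}\int_0^T\|f\|^2dt,\label{JA}\\
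J_{r,s}(u,f)&=\frac{\gamma_u}{2}\int_0^T\|u-u_d\|^r_{L^s}dt+\frac{\gamma_T}{2}\|u(T)-u_T\|^2+\frac{\gamma_f}{2}\int_0^T\|f\|^2dt,\label{Jrs}
\end{align}
and $\|\cdot\|$ is the $L^2(\Omega)$-norm. The functional $J_{8,4}$ comes from Casas and Chrysafinos \cite{casas}, and $J_{2,2}$ is the classical one. In \cite{mov} the optimality system for $J_{8,4}$ is studied as $\alpha\to0$, and the NS-$\alpha$ problem is proposed as a way to treat the Navier-Stokes problem. Analogous limits for steady second grade fluids are studied in \cite{arada,aradacip}, and null controls for the Leray-$\alpha$ model that are bounded uniformly in $\alpha$ are constructed in \cite{araruna}. In all these works on control the viscosity is fixed. The model, however, is meant for high Reynolds numbers. This leads to a question which, as far as we know, has not been considered:
\begin{quote}
\emph{Does the NS-$\alpha$ control problem approximate the Navier-Stokes control problem uniformly in $\nu$? If not, how small must $\alpha$ be in terms of $\nu$?}
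\end{quote}

We study it for unconstrained controls $f\in L^2(Q)$. Denote the optimal cost by $\cJ(\alpha,\nu)$. The two functionals of \cite{mov} give opposite answers. For $J_A$ and $u_0\in D(A^2)$, we have $\cJ(\alpha,\nu)\to\cJ(0,\nu)$ uniformly in $\nu\in(0,1]$ (Theorem \ref{thA}). Our main result, Theorem \ref{main}, concerns $J_{r,s}$ with any $2\le r,s<\infty$. Given $\Omega$, $T$, $\gamma_f$, $\gamma_T$ and $\theta\in(0,1)$, it provides a weight $\gamma_u$, smooth solenoidal data and constants $\kappa_1,\kappa_2>0$ such that, for small $\alpha$ and $\nu$,
\[
\left|\frac{\cJ(\alpha,\nu)}{\cJ(0,\nu)}-1\right|\le\theta\quad\mbox{if }\alpha^2\le\kappa_1\nu,
\qquad\qquad
\frac{\cJ(\alpha,\nu)}{\cJ(0,\nu)}\le\theta\quad\mbox{if }\alpha^2\ge\kappa_2\nu .
\]
In the second regime, any control that is optimal for the model costs at least $\theta^{-1}\cJ(0,\nu)$ in the Navier-Stokes system. So, for these data, the filter width must be at most of order $\sqrt\nu$, and a small multiple of $\sqrt\nu$ is enough. This restriction is due to the optimization alone. The target is a smooth forced Euler flow, and under the same force the model reproduces it with error $O(\alpha^2+\nu)$, whatever the ratio $\alpha^2/\nu$.

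For $J_{2,2}$ we also prove the rate $O(\alpha^2+\nu^2)$ when $\alpha^2/\nu$ is small, provided the inviscid optimality system has a smooth compactly supported solution whose multiplier has a small gradient (Theorem \ref{thB}). Our data satisfy this hypothesis. We do not claim that $\alpha^2\ll\nu$ suffices for arbitrary data.

The mechanism is the following. In the Navier-Stokes system, a fluctuation $w$ acts on the mean flow through the stress $w\otimes w$, and the tracking term charges for this stress. In (\ref{nsa}), a wave of amplitude $a$ and wave number $K/\alpha$, $K\gg1$, carries a stress of size $K^2|a|^2$, while a Lebesgue norm sees only $|a|$. It would be expensive to create such a wave directly. Instead, the control plants a weak and strongly tilted wave, and a background shear amplifies it. The wave then drives the mean flow along the target almost for free. Viscosity damps it at a rate proportional to $\nu/\alpha^2$, which explains the threshold.

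Several ingredients are borrowed. Amplification by untilting is due to Orr \cite{orr}. Short-wave expansions for ideal fluids go back to \cite{fv,lh}, and the linear amplitude equation for NS-$\alpha$ is that of Fabijonas and Holm \cite{fh}. Oscillations are used to generate a prescribed mean force in the controllability theory of Agrachev and Sarychev \cite{as}, and in convex integration (see \cite{bn} for the Euler-$\alpha$ equations). We localize the shear with the compactly supported flows of Gavrilov \cite{gav}. Certifying global optimality through a bound on the multiplier follows \cite{adh,brenier}.

Section 2 contains the notation and a comparison lemma. In Section 3 we formulate the control problems and prove the two convergence results. In Section 4 we construct the waves, and in Section 5 we prove the main theorem.

\section{Preliminaries}
Let $\cV$ be the space of smooth solenoidal fields with compact support in $\Omega$, and let $H$ and $V$ be its closures in $L^2$ and $H^1$. The Leray projector is $P$, and $A=-P\Delta$ has domain $D(A)=H^2\cap V$. We write $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$ for the inner product and the norm of $L^2(Q)$, and $L^r(X)$ for $L^r(0,T;X)$. We set
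\[
\mathbb{W}=\{u\in L^2(D(A)):u_t\in L^2(H)\}\subset C([0,T];V).
\]
By $\cX$ we denote the space of smooth solenoidal fields on $\Omega\times[0,T]$ that vanish for $x$ outside a compact subset of $\Omega$.

The nonlinearity of (\ref{nsa}) corresponds to the form
\[
b_\alpha(u,v,\varphi)=(\Delta_\alpha v,\ \varphi\cdot\nabla u-u\cdot\nabla\varphi),\qquad u,v,\varphi\in D(A),
\]
which is antisymmetric in $u$ and $\varphi$. For $\varphi\in\cV$, an integration by parts gives, with summation over repeated indices,
\[
b_\alpha(u,u,\varphi)=-(u\cdot\nabla\varphi,u)+\alpha^2\int_\Omega\partial_ku_i\,(\partial_k\varphi_j\,\partial_ju_i-\partial_ku_j\,\partial_j\varphi_i-u_j\,\partial_j\partial_k\varphi_i)\,dx.
\]
Hence, by the Poincar\'e inequality,
\begin{equation}\label{stress}
|b_\alpha(u,u,\varphi)+(u\cdot\nabla\varphi,u)|\le C\alpha^2\|\varphi\|_{C^2}\|\nabla u\|^2 .
\end{equation}

\begin{definition}[Admissible pairs]
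Let $u_0\in V$ and $\nu>0$. For $\alpha>0$, the set $\cS_{\alpha,\nu}$ consists of the pairs $(u,f)\in\mathbb{W}\times L^2(Q)$ with $u(0)=u_0$ such that, for almost every $t$,
\begin{equation}\label{weak}
(u_t+\nu Au,\varphi+\alpha^2A\varphi)+b_\alpha(u,u,\varphi)=(f,\varphi)\qquad\forall\varphi\in D(A).
\end{equation}
The set $\cS_{0,\nu}$ consists of the pairs in which $f\in L^2(Q)$ and $u\in C_w([0,T];H)\cap L^2(V)$ is a Leray-Hopf solution of the Navier-Stokes system, that is, a weak solution with $u(0)=u_0$ that satisfies the energy inequality on every interval $[0,t]$.
\end{definition}

For $\alpha>0$ this is the notion of solution in \cite{mov}. Every $f$ has a unique state, and bounded sets of controls give bounded sets in $\mathbb{W}$ \cite[Theorem 1]{mov}; the proof is the same for $n=2$. For $z\in\cX$ put
\[
\cN_{\alpha,\nu}(z)=\Delta_\alpha(z_t-\nu\Delta z)+z\cdot\nabla\Delta_\alpha z+(\nabla z)^*\Delta_\alpha z .
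\]
If $z(0)=u_0$ and $f\in L^2(Q)$ differs from $\cN_{\alpha,\nu}(z)$ by a gradient, then $(z,f)\in\cS_{\alpha,\nu}$.

We call $(\bar u,\bar f)\in\cX\times\cX$ an \emph{Euler pair} if $\bar u(0)=u_0$ and $\bar u_t+\bar u\cdot\nabla\bar u-\bar f$ is a gradient. To such a pair we associate
\[
R_{\alpha,\nu}=\cN_{\alpha,\nu}(\bar u)-\cN_{0,0}(\bar u),\qquad
\cL\lambda=-\lambda_t-\bar u\cdot\nabla\lambda-(\nabla\lambda)^*\bar u .
\]
For $\alpha\in[0,1]$ and $\nu\in(0,1]$ we have
\begin{equation}\label{R}
(\bar u,\bar f+R_{\alpha,\nu})\in\cS_{\alpha,\nu},\qquad \|R_{0,\nu}\|_Q\le C\nu,\qquad\|R_{\alpha,\nu}-R_{0,\nu}\|_Q\le C\alpha^2 .
\end{equation}

\begin{lemma}\label{compare}
Let $(\bar u,\bar f)$ be an Euler pair and $\lambda\in\cX$. Let $\alpha\in[0,1]$, $\nu\in(0,1]$ and $(u,f)\in\cS_{\alpha,\nu}$, and set $w=u-\bar u$, $g=f-\bar f-R_{\alpha,\nu}$. Then
\begin{equation}\label{rel}
\sup_t\|w(t)\|^2+\nu\|\nabla w\|_Q^2\le C\|g\|_Q^2,
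\end{equation}
\begin{equation}\label{dual}
(g,\lambda)_Q=(w(T),\lambda(T))+(w,\cL\lambda)_Q-(w\cdot\nabla\lambda,w)_Q+E,
\end{equation}
where
\begin{equation}\label{E}
|E|\le C(\alpha^2+\nu)\|g\|_Q+C\,\frac{\alpha^2}{\nu}\,\|g\|_Q^2 .
\end{equation}
The constants do not depend on $\alpha$, $\nu$, $u$ or $f$.
\end{lemma}
\begin{proof}
Let $\alpha>0$. We subtract the equations (\ref{weak}) for $u$ and $\bar u$ and test with $w$. By antisymmetry,
\[
b_\alpha(u,u,w)-b_\alpha(\bar u,\bar u,w)=b_\alpha(w,u,w)+b_\alpha(\bar u,w,w)=-b_\alpha(w,w,\bar u).
\]
So (\ref{stress}) yields
\[
\frac12\frac{d}{dt}\big(\|w\|^2+\alpha^2\|\nabla w\|^2\big)+\nu\|\nabla w\|^2\le C\big(\|w\|^2+\alpha^2\|\nabla w\|^2\big)+\|g\|\|w\|,
\]
and (\ref{rel}) follows from the Gronwall lemma. For $\alpha=0$, the integrated form of this inequality is the usual weak-strong estimate for Leray-Hopf solutions.

Next we test the difference of the equations with $\lambda$ and integrate by parts in time. The terms containing neither $\alpha$ nor $\nu$ are the first three on the right of (\ref{dual}). In the remaining terms that are linear in $w$, all derivatives can be moved onto $\bar u$ and $\lambda$, which have compact support. These terms are therefore bounded by $C(\alpha^2+\nu)\sup_t\|w\|$. The remaining quadratic term is at most $C\alpha^2\|\nabla w\|_Q^2$, by (\ref{stress}). Now (\ref{rel}) gives (\ref{E}).
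\end{proof}

\section{The distributed control problems: Two convergence results}
From now on $\gamma_u,\gamma_f>0$, $\gamma_T\ge0$, $u_0\in D(A^2)$ and $u_T\in H$. We let $J$ be either $J_A$, with $u_d\in L^2(D(A))$, or $J_{r,s}$, with $2\le r,s<\infty$ and $u_d\in L^r(L^s)$. For $\alpha\ge0$ and $\nu>0$ we consider
\begin{equation}\label{problem}
\cJ(\alpha,\nu)=\min\{J(u,f):(u,f)\in\cS_{\alpha,\nu}\}.
\end{equation}
The minimum is attained, by the direct method (cf.\ \cite[Theorem 2]{mov}). Indeed, the state $u\equiv u_0$ has finite cost. Along a minimizing subsequence the controls converge weakly, and the states converge in $C_w([0,T];H)$ and strongly in $L^2(Q)$. For $\alpha>0$ they also converge weakly in $\mathbb{W}$. The equation and the energy inequality pass to the limit, and $J$ is lower semicontinuous.

\subsection{Tracking in $D(A)$}
\begin{theorem}\label{thA}
For $J=J_A$ and $u_0\in D(A^2)$,
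\[
\lim_{\alpha\to0}\ \sup_{0<\nu\le1}|\cJ(\alpha,\nu)-\cJ(0,\nu)|=0.
\]
\end{theorem}
\begin{proof}
For $\nu\in[0,1]$, let $\cJ^*(\nu)$ be the infimum of $J_A$ over the pairs in $\mathbb{W}\times L^2(Q)$ with
\begin{equation}\label{strong}
u_t+\nu Au+P(u\cdot\nabla u)=Pf,\qquad u(0)=u_0 .
\end{equation}
By compactness of $[0,1]$, it suffices to show that $\cJ(\alpha_j,\nu_j)\to\cJ^*(\nu)$ whenever $0\le\alpha_j\to0$ and $(0,1]\ni\nu_j\to\nu$.

Let $(u,f)$ satisfy (\ref{strong}). Put $u^k=u_0+P_k(u-u_0)$, where $P_k$ projects onto the first $k$ eigenfunctions of $A$. Then $u^k\in H^1(0,T;D(A^2))$ and $u^k\to u$ in $\mathbb{W}$. The field $u^k$ is a state for $(\alpha_j,\nu_j)$, with control
\[
(I+\alpha_j^2A)(u^k_t+\nu_jAu^k)+P\big(u^k\cdot\nabla\Delta_{\alpha_j}u^k+(\nabla u^k)^*\Delta_{\alpha_j}u^k\big).
\]
If we let $j\to\infty$ and then $k\to\infty$, this control tends to $Pf$ in $L^2(Q)$, because $\mathbb{W}\subset L^2(L^\infty)\cap L^\infty(V)$. Hence $\limsup\cJ(\alpha_j,\nu_j)\le\cJ^*(\nu)<\infty$.

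Optimal pairs $(u_j,f_j)$ are therefore bounded in $L^2(D(A))\times L^2(Q)$. By the energy inequality, $\|u_j\|^2+\alpha_j^2\|\nabla u_j\|^2$ is bounded on $[0,T]$. By (\ref{weak}) and (\ref{stress}), $(u_j,\Delta_{\alpha_j}\varphi)$ is bounded in $H^1(0,T)$ for every $\varphi\in\cV$. Thus any subsequence has a further subsequence along which $f_j\rightharpoonup f$, and $u_j\to u$ in $C_w([0,T];H)$, weakly in $L^2(D(A))$, and hence strongly in $L^2(V)$. By (\ref{stress}), the limit satisfies (\ref{strong}) weakly.

It remains to check that $u\in\mathbb{W}$, including when $\nu=0$. The field $u$ is a weak solution of the Navier-Stokes system with viscosity $1$ and force $f+(1-\nu)Au\in L^2(Q)$. It lies in $L^\infty(H)\cap L^2(L^\infty)\subset L^4(Q)$, so it satisfies the energy equality and the Prodi-Serrin condition. Since $u_0\in V$, it is a strong solution. Lower semicontinuity now gives $\liminf\cJ(\alpha_j,\nu_j)\ge\cJ^*(\nu)$.
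\end{proof}

\subsection{Quadratic tracking when $\alpha^2/\nu$ is small}
\begin{theorem}\label{thB}
Let $J=J_{2,2}$. Assume that there is an Euler pair $(\bar u,\bar f)$ such that $\lambda=-\gamma_f\bar f$ satisfies
\begin{equation}\label{kkt}
P\cL\lambda=\gamma_uP(\bar u-u_d),\qquad\lambda(T)=\gamma_T(\bar u(T)-u_T),\qquad\|\nabla\lambda\|_{L^\infty(Q)}\le\gamma_u/2 .
\end{equation}
Then there exist $\kappa,C>0$ such that, for $\nu\in(0,1]$ and $0\le\alpha^2\le\kappa\nu$,
\[
|\cJ(\alpha,\nu)-\cJ(0,\nu)|\le C(\alpha^2+\nu^2).
\]
Moreover, every optimal control $\hat f$ for $(\alpha,\nu)$ satisfies $\|\hat f-\bar f\|_Q\le C\nu$, and $J(u,\hat f)\le\cJ(0,\nu)+C\nu^2$ whenever $(u,\hat f)\in\cS_{0,\nu}$.
\end{theorem}
\begin{proof}
Put $\bar J_{\alpha,\nu}=J(\bar u,\bar f+R_{\alpha,\nu})$. Let $(u,f)\in\cS_{\alpha,\nu}$, with $w$ and $g$ as in Lemma \ref{compare}. We expand $J$ and compute $\gamma_f(\bar f,g)_Q=-(\lambda,g)_Q$ from (\ref{dual}). By (\ref{kkt}), the terms linear in $w$ cancel, and
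\[
J(u,f)-\bar J_{\alpha,\nu}=\frac{\gamma_u}{2}\|w\|_Q^2+(w\cdot\nabla\lambda,w)_Q+\frac{\gamma_T}{2}\|w(T)\|^2+\frac{\gamma_f}{2}\|g\|_Q^2+\gamma_f(R_{\alpha,\nu},g)_Q-E .
\]
The sum of the first two terms is nonnegative. If $\kappa\le1$, the last two are bounded by $C\nu\|g\|_Q+C\kappa\|g\|_Q^2$. For small $\kappa$, using also (\ref{rel}), we obtain
\begin{equation}\label{two}
\frac{\gamma_f}{4}\|g\|_Q^2-C\nu^2\le J(u,f)-\bar J_{\alpha,\nu}\le C\big(\|g\|_Q^2+\nu^2\big).
\end{equation}
Since $\cJ(\alpha,\nu)\le\bar J_{\alpha,\nu}$, it follows that $\cJ(\alpha,\nu)=\bar J_{\alpha,\nu}+O(\nu^2)$, and that $\|g\|_Q\le C\nu$ for optimal pairs. By (\ref{R}), $\bar J_{\alpha,\nu}-\bar J_{0,\nu}=O(\alpha^2)$ and $\|R_{\alpha,\nu}\|_Q\le C\nu$. This proves the first two assertions. The third follows from the upper bound in (\ref{two}) with $\alpha=0$ and $f=\hat f$.
\end{proof}

\section{Admissible pairs oscillating at the filter scale}
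In this section the time interval is $I=(-L,L)$. Thus $Q=\Omega\times I$, and the initial condition is imposed at $t=-L$.

\subsection{The force needed to sustain a wave}
Let $z\in\cX$, let $\Phi$ be a smooth function, and let $a$ be a smooth field with compact support in $Q$. We assume that
\begin{equation}\label{triple}
\Phi_t+z\cdot\nabla\Phi=0,\qquad\xi:=\nabla\Phi\ne0\ \mbox{ on }\supp a,\qquad a\cdot\xi=0 .
\end{equation}
Let $m=1+|\xi|^2$, and let $\Pi$ be the pointwise orthogonal projection onto $\xi^\perp$. We define
\begin{align*}
\Sigma&=\tfrac12\big(m\,a\otimes a-|a|^2\,\xi\otimes\xi\big),\\
F_1&=\Pi\big[(\partial_t+z\cdot\nabla)(ma)+a\cdot\nabla z+(m-1)(\nabla z)^*a\big],\\
F_2&=\tfrac12\Pi\big[a\cdot\nabla(ma)-m(\dv a)\,a-\tfrac12|a|^2\nabla m\big].
\end{align*}
The equation $F_1=0$ is the inviscid amplitude equation of \cite{fh}.

\begin{lemma}\label{wkb}
Let $\alpha\in(0,1]$ and $\vartheta=\Phi/\alpha$. There is $w\in\cX$, supported in $\supp a$, with $w=a\cos\vartheta+O(\alpha)$ and such that, up to a gradient,
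\[
\cN_{\alpha,\nu}(z+w)=z_t+z\cdot\nabla z+\dv\Sigma+F_1\cos\vartheta+F_2\cos2\vartheta+O(\alpha+\nu/\alpha^2).
\]
The remainders are uniform on $Q$, with constants depending only on $z$, $\Phi$ and $a$.
\end{lemma}
\begin{proof}
The matrix $\Lambda=|\xi|^{-2}(a\otimes\xi-\xi\otimes a)$ is antisymmetric and satisfies $\Lambda\xi=a$. Let $c_i=\sum_j\partial_j\Lambda_{ij}$, so that $c\cdot\xi=-\dv a$. The field
\[
w=\alpha\dv(\Lambda\sin\vartheta)=a\cos\vartheta+\alpha c\sin\vartheta
\]
is solenoidal, and
\[
v:=\Delta_\alpha w=ma\cos\vartheta+\alpha\tilde c\sin\vartheta+O(\alpha^2),\qquad\tilde c=mc+2\xi\cdot\nabla a+(\dv\xi)a .
\]
Each derivative of the remainder costs at most a factor $\alpha^{-1}$. In particular, the viscous term is $O(\nu/\alpha^2)$. The other terms without $w$ equal $z_t+z\cdot\nabla z+O(\alpha^2)$, up to a gradient.

With $Z=\Delta_\alpha z$, the inviscid terms linear in $w$ are
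\[
(\partial_t+z\cdot\nabla)v+(\nabla z)^*v+w\cdot\nabla Z-(\nabla Z)^*w+\nabla(w\cdot Z).
\]
Since $(\partial_t+z\cdot\nabla)\vartheta=0$, they equal $\cos\vartheta$ times the bracket in $F_1$, up to a gradient and $O(\alpha)$.

For the quadratic terms we use $w\cdot\xi=-\alpha(\dv a)\sin\vartheta$ and find
\begin{align*}
w\cdot\nabla v&=a\cdot\nabla(ma)\cos^2\vartheta+m(\dv a)\,a\sin^2\vartheta+O(\alpha),\\
(\nabla w)^*v&=\tfrac14m|a|^2\nabla(\cos2\vartheta)+m\big(\tfrac12\nabla|a|^2+(a\cdot c)\xi\big)\cos^2\vartheta-(a\cdot\tilde c)\,\xi\sin^2\vartheta+O(\alpha).
\end{align*}
Up to a gradient, the first term of the second line is $-\frac14\nabla(m|a|^2)\cos2\vartheta$. We also have $a\cdot\tilde c=m\,a\cdot c+\dv(|a|^2\xi)$ and $\xi\cdot\nabla\xi=\frac12\nabla m$. Hence the nonoscillating part of the sum of the two lines is
\[
\tfrac12\dv(m\,a\otimes a)+\tfrac14m\nabla|a|^2-\tfrac12\dv(|a|^2\xi)\,\xi=\dv\Sigma+\tfrac14\nabla(m|a|^2),
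\]
and the coefficient of $\cos2\vartheta$ is $F_2$ plus a multiple of $\xi$.

Finally, for smooth $\beta$ and $j=1,2$, we have $\beta\xi\cos j\vartheta=\nabla(j^{-1}\alpha\beta\sin j\vartheta)+O(\alpha)$. This removes the components along $\xi$ from both harmonics.
\end{proof}

\subsection{Waves on a plane shear flow}
We fix three profiles: $U\in C_c^\infty(-2,2)$ with $U(y)=y$ on $[-1,1]$; a nonzero $q\in C_c^\infty(-1,1)$; and $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\frac12,\frac12]$. In the rest of the paper, $C$, $C_0$ and $C_1$ depend only on these profiles. Write $\jt=(1+t^2)^{1/2}$. For small $\eps>0$ put
\[
K=\eps^{-3/2},\qquad L=\eps^{-2},\qquad\chi_L(t)=\chi(t/L),\qquad\phi_0(t)=\tfrac14\jt^{-4},\qquad\phi=\chi_L\phi_0,\qquad d=(q^2)'.
\]
The functions $\phi'$ and $\phi''$ are bounded in $L^1\cap L^\infty$, and $\|\phi'\|_{L^2}$ is bounded below, uniformly in $\eps$. We define the following functions of $(y,t)$:
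\begin{equation}\label{profiles}
Y=U(y)+\eps\phi(t)d(y),\qquad S=\int_0^tY_y\,dt',\qquad
\psi=\frac{K\sqrt\eps\,q(y)\chi_L(t)}{(1+S^2)\,(1+K^2(1+S^2))}.
\end{equation}
On $\mathbb{R}^n\times I$, with $y=x_2$, consider
\begin{equation}\label{flat}
z=Ye_1,\qquad\Phi=K\Big(x_1-\int_0^tY\,dt'\Big),\qquad a=\psi\,(Se_1+e_2).
\end{equation}
Then $\xi=K(e_1-Se_2)$, $m=1+K^2(1+S^2)$, and (\ref{triple}) holds. Without the wave, $z$ requires the force $z_t$, which has size $\eps$. The next lemma shows that a wave of size $\eps^2$ reduces this to $\eps^2$.

\begin{lemma}\label{plane}
For the triple (\ref{flat}), let $F_0=z_t+\dv\Sigma-\nabla\Sigma_{22}$. If $\eps$ is small, then
\[
|a|\le C\eps^2\jt^{-3},\qquad\sum_{j=0}^2\int_I\int_{\mathbb{R}}|F_j|^2\,dy\,dt\le C\eps^4 .
\]
\end{lemma}
\begin{proof}
All these fields depend only on $(y,t)$ and vanish for $|y|\ge1$. For $|y|\le1$ we have $S=t+\eps d'(y)\int_0^t\phi$, so $|S-t|+|S_y|\le C\eps$. Consequently,
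\[
|a|\le C\sqrt\eps K^{-1}\jt^{-3}=C\eps^2\jt^{-3},\qquad m\psi^2\le C\eps\jt^{-6},\qquad|m_y|\le C\eps\,m\jt^{-1}.
\]

\emph{The mean force.} We have $F_0=(\eps\phi'd+\partial_y\Sigma_{12})e_1$, where
\[
\Sigma_{12}=\tfrac12(2m-1)\psi^2S=\eps q^2\chi_L^2\,G(S),\qquad G(S)=\frac{S}{(1+S^2)^3}\Big(1-\frac1m\Big)\Big(1-\frac1{2m}\Big).
\]
Thus
\[
F_0=\eps\big[d\,(\phi'+\chi_L^2G(S))+q^2\chi_L^2G'(S)S_y\big]e_1 .
\]
Since $\phi_0'(t)=-t(1+t^2)^{-3}$ and $m\ge\eps^{-3}$,
\[
|G'(S)|\le C\jt^{-6},\qquad|G(S)+\phi_0'(t)|\le C\eps\jt^{-5},\qquad|\phi'-\chi_L^2\phi_0'|\le CL^{-1}\jt^{-4}.
\]
Therefore $|F_0|\le C\eps^2\jt^{-4}$.

\emph{The first harmonic.} The bracket in $F_1$ lies in the plane spanned by $e_1$ and $e_2$. Since $Y_y=S_t$, its scalar product with $Se_1+e_2$ is
\[
(m\psi)_t(1+S^2)+\big(m+1+(m-1)\big)\psi SS_t=\partial_t\big[m\psi(1+S^2)\big]=K\sqrt\eps\,q\,\chi_L'.
\]
This vanishes for $|t|\le L/2$. Dividing by $|Se_1+e_2|$, we get $|F_1|\le CK\sqrt\eps L^{-2}=C\eps^3$. The integral of $|F_1|^2$ is then at most $C\eps^6L=C\eps^4$.

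\emph{The second harmonic.} Since $\dv a=\psi_y$, the terms containing $\psi_y$ cancel:
\[
a\cdot\nabla(ma)-m(\dv a)\,a=\psi^2\,\partial_y\big[m(Se_1+e_2)\big].
\]
Together with the bounds on $S_y$ and $m_y$, this gives $|F_2|\le C\eps\,m\psi^2\jt\le C\eps^2\jt^{-5}$.
\end{proof}

\subsection{Transfer to the domain $\Omega$}
We use the following result of Gavrilov \cite[Remark 4 and Sections 3--4]{gav}. Near a circle $\mathcal{C}\subset\mathbb{R}^3$ of radius $R$, there is an analytic function
\[
p=\tfrac12R^2\,\mathrm{dist}(x,\mathcal{C})^2+O\big(\mathrm{dist}(x,\mathcal{C})^3\big),
\]
and a field $u_G$, smooth off $\mathcal{C}$, such that off $\mathcal{C}$
\[
\dv u_G=0,\qquad u_G\cdot\nabla u_G=-\nabla p,\qquad u_G\cdot\nabla p=0,\qquad|u_G|^2=3p .
\]
If $n=3$, we take $\mathcal{C}\subset\Omega$ and set $\rho=\sqrt{2p}/R$ and $\tau=u_G/\sqrt{3p}$. If $n=2$, we place the origin in $\Omega$ and set $\rho=|x|$ and $\tau=x^\perp/|x|$. In both cases, on a set $\{0<\rho<\rho_1\}$ with closure in $\Omega$,
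\begin{equation}\label{geom}
|\tau|=1,\qquad\dv\tau=0,\qquad\tau\cdot\nabla\rho=0,\qquad\tau\cdot\nabla\tau=-\frac{2\nabla\rho}{n\rho},
\end{equation}
and $|\nabla\rho|\to1$ uniformly as $\rho\to0$.

Let $\mathcal{G}\subset\cV$ be the space of fields $\omega(\rho)\tau$ with $\omega\in C_c^\infty(0,\rho_1)$. For $X_i=\omega_i(\rho)\tau$, (\ref{geom}) gives $X_1\cdot\nabla X_2=\omega_1\omega_2\,\tau\cdot\nabla\tau$ and $(\nabla X_2)^*X_1=\omega_1\omega_2'\nabla\rho$. Both are compactly supported functions of $\rho$ times $\nabla\rho$. Hence
\begin{equation}\label{grad}
X_1\cdot\nabla X_2\ \mbox{ and }\ (\nabla X_2)^*X_1\ \mbox{ are gradients in }\Omega\quad\mbox{for all }X_1,X_2\in\mathcal{G}.
\end{equation}

\begin{proposition}\label{cheap}
For every small $\eps>0$ there exist $u_0,D\in\mathcal{G}$, an open set $\cO\subset\Omega$ containing $\supp D$, and $\kappa>0$ with the following properties.
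\begin{itemize}
\item[(a)] $D\ne0$ and $\|\nabla D\|_{L^\infty}\le C_0\eps$.
\item[(b)] If $0<\alpha\le\kappa$ and $0<\nu\le\kappa\alpha^2$, there is a pair $(u_0+\phi D+w,f)\in\cS_{\alpha,\nu}$ such that $w$ has compact support in $\cO\times I$ and
\[
|w|\le C_0\,\eps\,\|D\|\,|\cO|^{-1/2}\jt^{-3},\qquad\|f\|_Q\le C_0\,\eps\,\|D\| .
\]
\end{itemize}
\end{proposition}
\begin{proof}
We place the plane flow in a thin shell around a level set of $\rho$. The parameters are chosen in the order $\eps$, $\eta$, $h$, $\kappa$.

\emph{Step 1: Construction.} Given $\eta\in(0,\frac12)$, choose $\rho_0\in(0,\rho_1)$ such that $\big||\nabla\rho|-1\big|<\eta$ on the compact hypersurface $\cM=\{\rho=\rho_0\}$. There exist $\zeta\in C_c^\infty(\{0<\rho<\rho_1\};[0,1])$ and $\Phi_0\in C_c^\infty(\Omega)$ such that
\begin{equation}\label{patch}
|\nabla\Phi_0-\tau|<\eta\ \mbox{ on }\supp\zeta,\qquad|\{x\in\cM:\zeta(x)\ne1\}|\le\eta|\cM|,
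\end{equation}
where $|\cM|$ denotes surface measure. To obtain them, take finitely many disjoint compact subsets of $\cM$ of small diameter, of total measure at least $(1-\eta)|\cM|$, and pick a point $x^i$ in each. Let $\zeta=1$ on these sets, with support in small disjoint neighborhoods of them, and let $\Phi_0=\tau(x^i)\cdot x$ on the $i$-th neighborhood.

For small $h>0$ put $y=(\rho-\rho_0)/h$ and $\cO=\{|y|<2\}$. With the functions (\ref{profiles}), define
\[
u_0=hU(y)\tau,\qquad D=h\eps\,d(y)\tau,\qquad z=u_0+\phi D=hY(y,t)\tau .
\]
Let $\Phi$ solve $\Phi_t+z\cdot\nabla\Phi=0$ with $\Phi|_{t=0}=K\Phi_0$. During the time interval $I$, particles move a distance $O(h)$. So $\xi=\nabla\Phi$ does not vanish on $\supp\zeta\times\bar I$ when $h$ is small, and we may set
\[
a=h\,\zeta\,\psi(y,t)\,\Pi\big(S(y,t)\tau+\nabla\rho\big),\qquad F_0=z_t+\dv\Sigma-\nabla(\Sigma\nabla\rho\cdot\nabla\rho).
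\]
The triple $(z,\Phi,a)$ satisfies (\ref{triple}), and $\supp a$ is a compact subset of $\cO\times I$. By the first bound in Lemma \ref{plane},
\begin{equation}\label{asize}
|a|\le Ch\eps^2\jt^{-3}.
\end{equation}
For small $h$ we also have $\|\nabla D\|_{L^\infty}\le C\eps$ and, by the coarea formula,
\begin{equation}\label{sizes}
C^{-1}h|\cM|\le|\cO|\le Ch|\cM|,\qquad\|D\|^2\ge C^{-1}\eps^2h^3|\cM| .
\end{equation}

\emph{Step 2: The limit $h\to0$.} Fix $x^0\in\cM$. Let $\sigma=|\nabla\rho(x^0)|$, $\ell=\nabla\Phi_0(x^0)$ and $\zeta_0=\zeta(x^0)$. Use an orthonormal frame with $e_1=\tau(x^0)$ and $e_2=\nabla\rho(x^0)/\sigma$, and write $x=x^0+hx'$. As $h\to0$, in $C^\infty_{loc}$ with respect to $x'$,
\[
y\to\sigma x_2',\qquad\tau\to e_1,\qquad\nabla\rho\to\sigma e_2,\qquad\zeta\to\zeta_0,\qquad h^{-1}(\Phi_0-\Phi_0(x^0))\to\ell\cdot x' .
\]
The flow of a vector field depends smoothly on the field. Therefore, in $C^\infty_{loc}(\mathbb{R}^n\times\bar I)$,
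\begin{equation}\label{limit}
h^{-1}z\to Ye_1,\qquad\xi\to K(\ell-\sigma\ell_1Se_2),\qquad h^{-1}a\to\zeta_0\,\psi\,\Pi(Se_1+\sigma e_2).
\end{equation}
Here $Y$, $S$ and $\psi$ are evaluated at $(\sigma x_2',t)$, and $\Pi$ refers to the limit of $\xi$. If $x^0\notin\supp\zeta$, then $a$ vanishes near $x^0$ and $\xi$ plays no role; in that case we replace $\ell$ by $e_1$.

Each $h^{-1}F_j$ is given by the same expression in $h^{-1}z$, $\xi$, $h^{-1}a$ and their derivatives with respect to $(x',t)$. It therefore converges to that expression evaluated on the limits (\ref{limit}), which for $j=0$ reads $z_t+\dv\Sigma-\sigma^2\nabla\Sigma_{22}$. Denote these limits by $F_j^0$. They depend only on $(x_2',t)$ and vanish for $|\sigma x_2'|\ge1$. Put
\[
\cE(\sigma,\ell,\zeta_0)=\sum_{j=0}^2\int_I\int_{\mathbb{R}}|F^0_j|^2\,dx_2'\,dt .
\]
The function $\cE$ is determined by $\eps$ and the profiles alone. It is continuous on the compact set $|\sigma-1|\le\frac12$, $|\ell-e_1|\le\frac12$, $0\le\zeta_0\le1$, because there the limit of $\xi$ has first component at least $K/2$. By Lemma \ref{plane}, $\cE(1,e_1,1)\le C\eps^4$.

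The fields $h^{-1}F_j$ are bounded uniformly in $h$. Indeed, the rescaled data and the derivatives of the rescaled flow and its inverse are bounded uniformly in $x^0$ and $h$, and so $|\xi|$ is bounded below on $\supp a$. In the normal coordinates $x=x^0+hx_2'e_2(x^0)$, the volume element is $h(1+O(h))\,dx_2'\,d\cM$. By dominated convergence,
\[
\lim_{h\to0}h^{-3}\sum_{j=0}^2\|F_j\|_Q^2=\int_{\cM}\cE(\sigma,\ell,\zeta_0)\,d\cM .
\]
By (\ref{patch}) and the continuity of $\cE$, the right side is at most $(\cE(1,e_1,1)+\eps^4)|\cM|$ if $\eta$ is small in terms of $\eps$. We fix such an $\eta$, and then a small $h$. In view of (\ref{sizes}),
\begin{equation}\label{Fsmall}
\|F_0\|_Q+\|F_1\|_Q+\|F_2\|_Q\le C\eps\|D\| .
\end{equation}

\emph{Step 3: Conclusion.} The triple $(z,\Phi,a)$ is now fixed, and $z\cdot\nabla z$ is a gradient by (\ref{grad}). Lemma \ref{wkb} gives a pair $(z+w,f)\in\cS_{\alpha,\nu}$ with
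\[
w=a\cos\vartheta+O(\alpha),\qquad f=F_0+F_1\cos\vartheta+F_2\cos2\vartheta+O(\alpha+\nu/\alpha^2).
\]
For small $\kappa$, assertion (b) follows from (\ref{asize}), (\ref{sizes}) and (\ref{Fsmall}).
\end{proof}

\section{Comparison of the optimal costs of the NS-$\alpha$ and Navier-Stokes models}
We now show that the pairs of Proposition \ref{cheap} have no counterpart in the Navier-Stokes system, nor in the NS-$\alpha$ system when $\alpha^2/\nu$ is small.

\begin{theorem}\label{main}
Let $\Omega\subset\mathbb{R}^n$, $n=2,3$, be a smooth bounded domain. Let $T,\gamma_f>0$, $\gamma_T\ge0$, $2\le r,s<\infty$ and $\theta\in(0,1)$. There exist a weight $\gamma_u>0$, a target $u_d\in\cX$, and positive constants $\delta$ and $\kappa_1<\kappa_2$ such that problem (\ref{problem}), with $J=J_{r,s}$ and $u_0=u_T=u_d(0)=u_d(T)$, has the following properties for $\alpha,\nu\in(0,\delta]$.
\begin{itemize}
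\item[(i)] $\cJ(0,\nu)$ lies between two positive constants independent of $\nu$.
\item[(ii)] If $\alpha^2\ge\kappa_2\nu$, then $\cJ(\alpha,\nu)\le\theta\,\cJ(0,\nu)$. Moreover, every optimal control $\hat f$ of the NS-$\alpha$ problem satisfies
\[
J(u,\hat f)\ge\theta^{-1}\cJ(0,\nu)\qquad\mbox{whenever }(u,\hat f)\in\cS_{0,\nu}.
\]
\item[(iii)] If $\alpha^2\le\kappa_1\nu$, then $|\cJ(\alpha,\nu)-\cJ(0,\nu)|\le\theta\,\cJ(0,\nu)$.
\item[(iv)] If $r=s=2$, the hypothesis of Theorem \ref{thB} is satisfied, and its conclusions hold for $\alpha^2\le\kappa_1\nu$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: Rescaling.} Let $\mu=2L/T$. The map
\[
(u,f)\mapsto\big(\mu\,u(x,\mu t-L),\ \mu^2f(x,\mu t-L)\big)
\]
is a bijection from the admissible pairs on $I$ with parameters $(\alpha,\nu)$ to those on $(0,T)$ with parameters $(\alpha,\mu\nu)$. The data are transformed like $u$. The three terms of (\ref{Jrs}) are multiplied by $\mu^{r-1}$, $\mu^2$ and $\mu^3$. We are free to choose $\gamma_u$ and to multiply $J$ by a constant. So it suffices to prove the theorem on $I$ with $\gamma_f=1$, provided that $\eps$ is chosen independently of $\gamma_T$.

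\emph{Step 2: The data.} Let $\beta=\theta/20$. The numbers $k\ge1$ and $\eps$ will be fixed below, in this order. With $u_0$, $D$ and $\cO$ from Proposition \ref{cheap}, set
\[
u_d=u_0+\phi D,\qquad f_d=\phi'D,\qquad N=\|f_d\|_Q,\qquad\gamma_u=k\,N^{2-r}|\cO|^{r/2-r/s}.
\]
Then $C^{-1}\|D\|\le N\le C\|D\|$, and $(u_d,f_d)$ is an Euler pair by (\ref{grad}). In terms of the normalized tracking error
\[
e(u)=N^{-1}|\cO|^{1/2-1/s}\|u-u_d\|_{L^r(L^s)},
\]
the functional becomes
\begin{equation}\label{Jnorm}
2J(u,f)=kN^2e(u)^r+\gamma_T\|u(L)-u_0\|^2+\|f\|_Q^2 .
\end{equation}

\emph{Step 3: Lower bound for small $\alpha^2/\nu$.} Let $(u,f)\in\cS_{\alpha,\nu}$, where $\alpha=0$ is allowed, and suppose that $e=e(u)<\infty$. We apply Lemma \ref{compare} with $(\bar u,\bar f)=(u_d,f_d)$ and $\lambda=f_d$. Here $\lambda(L)=0$, and by (\ref{grad}), $\cL\lambda=-\phi''D$ up to a gradient. The H\"older inequality gives $\|w\|_{L^r(I;L^2(\cO))}\le eN$. Since $D$ is supported in $\cO$ and $r\ge2$, identity (\ref{dual}) yields
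\begin{align*}
|(g,f_d)_Q|&\le\int_I\Big(|\phi''|\,\|D\|\,\|w\|_{L^2(\cO)}+C_0\eps\,|\phi'|\,\|w\|^2_{L^2(\cO)}\Big)dt+|E|\\
&\le C_1N^2(e+e^2)+|E| .
\end{align*}
The constant $C_1$ is independent of $\eps$. We may therefore fix $e_0\in(0,1]$ with $C_1(e_0+e_0^2)\le\beta$, and set $k=\beta^{-1}e_0^{-r}$, before choosing $\eps$. Recalling that $g=f-f_d-R_{\alpha,\nu}$, we obtain
\begin{equation}\label{low}
N\|f\|_Q\ge N^2-C_1N^2(e+e^2)-|E|-N\|R_{\alpha,\nu}\|_Q .
\end{equation}

By (\ref{R}) and (\ref{E}), there are $\delta,\kappa_1>0$, depending on the data, with the following property. If $\nu\le\delta$ and $\alpha^2\le\kappa_1\nu$, then $\|R_{\alpha,\nu}\|_Q\le\beta N/2$, and $|E|\le\beta N^2/2$ whenever $\|f\|_Q\le N$. For such $\alpha$ and $\nu$, every admissible pair satisfies
\begin{equation}\label{alt}
\|f\|_Q\ge(1-2\beta)N\qquad\mbox{or}\qquad2J(u,f)\ge N^2/\beta .
\end{equation}
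Indeed, if $e(u)\ge e_0$, the second inequality follows from (\ref{Jnorm}). If $e(u)<e_0$, the first one is trivial for $\|f\|_Q>N$ and follows from (\ref{low}) otherwise.

The pair $(u_d,f_d+R_{\alpha,\nu})$ is admissible and has no tracking or terminal cost. Together with (\ref{alt}), this gives
\begin{equation}\label{sandwich}
(1-2\beta)^2N^2\le2\cJ(\alpha,\nu)\le(1+\beta)^2N^2\qquad\mbox{for }0<\nu\le\delta,\ \ 0\le\alpha^2\le\kappa_1\nu .
\end{equation}
Since $(1+\beta)^2/(1-2\beta)^2\le1+\theta$, assertions (i) and (iii) follow.

\emph{Step 4: Upper bound for large $\alpha^2/\nu$.} The pair in Proposition \ref{cheap}(b) satisfies $e(u)\le C\eps$, $u(L)=u_0$ and $\|f\|_Q\le C\eps N$. We fix $\eps$ so small that $k(C\eps)^r+(C\eps)^2\le\beta$. With $\kappa$ from that proposition, take $\kappa_2>\max\{1/\kappa,\kappa_1\}$ and decrease $\delta$ so that $\delta\le\kappa$. Then
\begin{equation}\label{up}
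2\cJ(\alpha,\nu)\le\beta N^2\qquad\mbox{for }\alpha\le\delta,\ \ \alpha^2\ge\kappa_2\nu .
\end{equation}
Comparing with (\ref{sandwich}) at $\alpha=0$, we get $\cJ(\alpha,\nu)\le\beta(1-2\beta)^{-2}\cJ(0,\nu)\le\theta\,\cJ(0,\nu)$.

By (\ref{up}), an optimal control satisfies $\|\hat f\|_Q\le\sqrt\beta N<(1-2\beta)N$. If $(u,\hat f)\in\cS_{0,\nu}$, the second alternative in (\ref{alt}) must therefore hold. By (\ref{sandwich}),
\[
J(u,\hat f)\ge\frac{\cJ(0,\nu)}{\beta(1+\beta)^2}\ge\theta^{-1}\cJ(0,\nu).
\]
This proves (ii).

\emph{Step 5: The quadratic case.} If $r=s=2$, then $\gamma_u=k$. Let $\bar\phi$ minimize
\[
\int_I\big(k(\bar\phi-\phi)^2+|\bar\phi'|^2\big)\,dt+\gamma_T\,\bar\phi(L)^2
\]
among the functions in $H^1(I)$ that vanish at $-L$. It is smooth, with $\bar\phi''=k(\bar\phi-\phi)$ and $\bar\phi'(L)=-\gamma_T\bar\phi(L)$. By (\ref{grad}), $(\bar u,\bar f)=(u_0+\bar\phi D,\ \bar\phi'D)$ is an Euler pair, and $\lambda=-\bar\phi'D$ satisfies
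\[
P\cL\lambda=\bar\phi''D=k(\bar u-u_d),\qquad\lambda(L)=\gamma_T(\bar u(L)-u_0).
\]
Using $\phi$ as a competitor gives $\|\bar\phi'\|_{L^2}\le\|\phi'\|_{L^2}$ and $\|\bar\phi''\|_{L^2}\le\sqrt k\,\|\phi'\|_{L^2}$. Since $L\ge1$ and $k\ge1$, it follows that $\|\bar\phi'\|_{L^\infty}\le C\sqrt k$. Hence $\|\nabla\lambda\|_{L^\infty}\le C\eps\sqrt k\le k/2$, provided that $\eps$ in Step 4 is also taken below a constant depending only on the profiles. So (\ref{kkt}) holds, and (iv) follows after decreasing $\kappa_1$. None of the conditions on $\eps$ involves $\gamma_T$, as Step 1 requires.
\end{proof}

\begin{remark}
By (i) and (ii), $\sup_{0<\nu\le1}|\cJ(\alpha,\nu)-\cJ(0,\nu)|$ does not tend to zero with $\alpha$, in contrast with Theorem \ref{thA}. The optimal controls do not converge uniformly either. In regime (ii), and in the normalization of the proof, those of the model have norm at most $\sqrt\beta N$. By (\ref{alt}) and (\ref{sandwich}), those of the Navier-Stokes problem have norm at least $(1-2\beta)N$. The same separation holds for adjoint states that satisfy the optimality condition $\gamma_f\hat f+\lambda=0$ of \cite{mov}.
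\end{remark}

\begin{remark}
The gap does not appear in a forward test of the model on the target. By (\ref{R}) and (\ref{rel}), for all $\alpha\in[0,1]$ and $\nu\in(0,1]$, the force $\partial_tu_d$ produces a state at distance $O(\alpha^2+\nu)$ from $u_d$ in $L^\infty(H)$. Likewise, the zero force produces a state at distance $O(\alpha^2+\nu)$ from $u_0$.
\end{remark}

\begin{remark}
In Theorem \ref{main}, $T$ is prescribed and $\gamma_u$ depends on $\theta$. If $r\ne4$, and in particular for $J_{2,2}$ and $J_{8,4}$, one can instead prescribe all three weights and let $T$ depend on $\theta$. Indeed, the rescaling in Step 1 multiplies $\gamma_u/\gamma_f$ by $\mu^{4-r}$, so one may choose $\mu$ first and put $T=2L/\mu$.
\end{remark}

\end{document}
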